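# Sharp Size Generalization with Randomized Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Models for sets and graphs are often used on inputs larger than any seen in training. Existing guarantees for this setting assume that the model is regular in some limit space. We show that Randomized Linear Classifiers (RLCs) need no such regularity. Assume that the data are exchangeable and that either the data or the random weights are symmetric in sign. If two randomized set classifiers have mean squared disagreement $\epsilon$ on sets of size at most $d$, where $d\ge\log^3(1/\epsilon)$, then their disagreement at size $2d$ is at most $\epsilon^{1/3}$, up to a power of $\log(1/\epsilon)$. The bound does not depend on the networks, the feature dimension or $d$. At size $\lambda d$ the exponent is $\frac2\pi\arcsin(1/\lambda)$ for *sets* and $\frac2\pi\arcsin(1/\lambda^2)$ for *graphs*, and both exponents are optimal. We also prove a worst-case bound, with a smaller exponent, that holds for any two randomized set classifiers and assumes no symmetry.

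## 1 Introduction

A model that accepts inputs of every size is only ever checked on small ones, and for most architectures this check certifies little. A Deep Sets model [2] can count the items of its input. It can therefore agree with a target on all sets of size at most $d$ and contradict it on all sets of size $2d$.

Cotta, Yehuda, Schuster and Maddison [1] proposed a different kind of invariant model. A neural network turns noise into the coefficients of a linear classifier, and several sampled classifiers vote. Their set and graph versions, called RSetCs and RGraphCs, are defined for all input sizes. In their experiments, RSetCs kept their accuracy on sets twice as large as the training sets. They attributed this to the linearity of each vote, but gave no guarantee.

We ask the question behind that experiment: *if two RLCs nearly agree up to size $d$, how far apart can they be at size $2d$?* One may think of the two as a trained model and its target. We put no bound on their networks, so the weights may be sparse, heavy-tailed, or spread over any number of scales. We prove the following.

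i) Under sign symmetry, a disagreement of $\epsilon$ grows to at most $\epsilon^{1/3-o(1)}$ when a set is doubled, and to at most $\epsilon^{0.1608\ldots-o(1)}$ when the number of vertices of a graph is doubled. We obtain the exponent for every size ratio and for every function of a fixed number of votes (Theorem 1).

ii) These exponents are attained by ReLU networks with Gaussian noise. For sets, they are attained on the Gaussian data used in [1] (Theorem 2).

iii) Without any symmetry, two RSetCs that nearly agree on *all* sets of size at most $d$ also nearly agree on all sets of size $\lambda d$, with a power-law loss. The same holds for RGraphCs on graphs of bounded chromatic number (Theorem 3).

We use the definitions of [1] and none of its theorems.

### 1.1 Related Work

We first compare with existing guarantees, in learning theory and in probability, and then credit the tools that we borrow.

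**Size generalization.** Graph neural networks can fit small graphs and fail on large ones [3]. Positive results assume continuity in a space of limit objects [4], Lipschitz continuity in a sampling metric [5], or a source decay condition [6]. For example, for random binning, Levin and Chandrasekaran [5] bound the additional error beyond size $d$ by a Lipschitz constant times $O(d^{-1/2})$. These results cover all larger sizes at once. For unrestricted RLCs no such bound can hold, and our results instead give the exact dependence of the exponent on the size ratio. The merging of items in Section 4 is a relative of the binning in [5].

**Convolutions of symmetric laws.** A vote of an RSetC tests whether a random walk lies in a half-line. The closest estimates we know that hold for every symmetric step distribution come from Arak's method of triangular functions [7]. Zaitsev [8] and Götze and Zaitsev [9, Theorem 5] show that the probability of a polyhedron with a fixed number of faces changes by $O(j/n)$ between times $n$ and $n+2j$. Differences of any fixed order can also be bounded [10]. Such estimates control size ratios near one. They allow a probability that is tiny up to time $d$ to become constant at time $2d$, which Theorem 1 rules out. We know of no counterpart for graphs.

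**Analytic extrapolation.** Brown and Grabovsky [11] proved that $\frac2\pi\arcsin(1/\lambda)$ is the optimal exponent for extrapolating completely monotone functions from $[0,1]$ to $\lambda$. Our lower bound is built on the function $\arccos(1/z)$, which also governs their asymptotics. Complex analysis in a Poissonized sample size is used by Polyanskiy and Wu [12], and the return to a fixed size through Cauchy's formula is analytic depoissonization [13]. Our contribution is to show that threshold votes with arbitrary weight laws obey this exponent, and to find and prove the exponent for graphs.

**Polynomials in $1/r$.** We resample independent objects from a pool of $r$ and use that the resulting expectation is a polynomial in $1/r$. This is Zhandry's small-range technique [14]. Controlling such a polynomial by Markov's inequality follows Chen, Garza-Vargas, Tropp and van Handel [15]. We combine these ideas with the classical bound on the integer weights of a threshold function [16].

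## 2 Randomized Linear Classifiers across Sizes

A set of size $n$ is a tuple $x=(x_1,\dots,x_n)$ of items in $\mathbb R^k$. A graph of size $n$ is a real $n\times n$ matrix $x$ with zero diagonal. We say that sets have *order* $\kappa=1$ and graphs have order $\kappa=2$. Throughout, $\operatorname{sgn}(0)=1$.

**Definition 1** (RSetCs and RGraphCs [1]). Let $u$, $u_b$, the $u_i$ and the $u_{ij}$ be independent noises, identically distributed within each of the last two families. An RSetC has weights $a_i=f(u,u_i)\in\mathbb R^k$, and an RGraphC has weights $a_{ij}=f(u,u_i,u_j,u_{ij})\in\mathbb R$. Both have a threshold $b=g(u,u_b)$. A *vote* on $x$ is $\operatorname{sgn}(\langle a,x\rangle-b)$, and the *score* $F(x)\in[-1,1]$ is its expectation.

We allow $f$ and $g$ to be any measurable maps, and the same maps are used at every size. The majority of many independent votes converges to the sign of the score whenever the score is nonzero. We name a classifier by its score. Our first assumption is the data model of [1].

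**Assumption 1** (Exchangeable data). The input $x^{(n)}$ of size $n$ is the restriction to $[n]$ of an infinite exchangeable sequence, or of an infinite jointly exchangeable matrix. It is independent of the classifiers' noise.

A *cell* is an index $i$ for sets and an unordered pair $\{i,j\}$ for graphs. To negate the data in a cell is to change the sign of $x_i$, or of both $x_{ij}$ and $x_{ji}$. Negating the weights in a cell is defined in the same way.

**Assumption 2** (Sign symmetry). At least one of the following holds.

a. Negating the data in any one cell preserves the law of the data.

b. For each classifier considered, negating the weights in any one cell preserves the law of $(a,b)$.

Next we define the quantities that we extrapolate.

**Definition 2** (Vote statistics). Take $q$ classifiers of the same order, with repetitions allowed, and a function $\Lambda:\{-1,1\}^q\to[-1,1]$. Let $v_1,\dots,v_q$ be their votes on the same input $x^{(n)}$, drawn with independent noise. We call $s(n)=\mathbb E\,\Lambda(v_1,\dots,v_q)$ a *statistic of $q$ votes*.

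The probability that two majority predictions differ is a vote statistic. Another example comes from the mean squared disagreement

$$\mathcal E(n)=\mathbb E\big(F(x^{(n)})-F^\star(x^{(n)})\big)^2,$$

which is the excess square loss of $F$ when the labels are votes of $F^\star$. If $v_1,v_2$ come from $F$ and $v_3,v_4$ from $F^\star$, then $\mathcal E/4$ is the statistic with $\Lambda=(v_1-v_3)(v_2-v_4)/4$.

For $\lambda>1$, define

$$\omega_\kappa(\lambda)=\frac2\pi\arcsin\big(\lambda^{-\kappa}\big).$$

Thus $\omega_1(2)=1/3$ and $\omega_2(2)=0.1608\ldots$. We can now state the main result. All proofs are in Appendix A.

**Theorem 1** (Size generalization). *Let $s$ be a statistic of $q$ votes of order $\kappa$, under Assumptions 1 and 2. Let $\lambda>1$, $N\in\mathbb N$, $0<\epsilon\le e^{-2}$ and $L=\log(1/\epsilon)$. If $|s(n)|\le\epsilon$ for all $1\le n\le N/\lambda$, then*

$$|s(N)|\le (CL)^{30q}\,\epsilon^{\,\omega_\kappa(\lambda)-C\sqrt{L/N}} .$$

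*The constant $C$ depends only on $\lambda$, and it is absolute for $\lambda\ge2$.*

When $N\ge L^3$, the correction in the exponent costs only a constant factor. This gives a guarantee for predictions.

**Corollary 1** (Prediction on larger inputs). *Under Assumptions 1 and 2, and with the notation of Theorem 1, suppose that $N\ge L^3$ and $\mathcal E(n)\le\epsilon$ for $1\le n\le N/\lambda$. Then*

$$\mathcal E(N)\le (CL)^{120}\,\epsilon^{\omega_\kappa(\lambda)}.$$

*Suppose also that, on each input of size $N$, a vote of $F^\star$ equals the true label with probability at least $\frac12+\gamma$. Then the majority of $m$ votes of $F$ errs on $x^{(N)}$ with probability at most $\mathcal E(N)/\gamma^2+e^{-m\gamma^2/2}$.*

We have not tried to reduce the power of $L$, and the bound is informative only for very small $\epsilon$. The power of $\epsilon$, however, is exact.

**Theorem 2** (Optimality of the exponents). *Let $\kappa\in\{1,2\}$, $\lambda>1$, $N\ge2$ and $0<\epsilon\le e^{-2}$, and take scalar items if $\kappa=1$. There are classifiers $F,F^\star$ of order $\kappa$, given by ReLU networks with Gaussian noise and satisfying Assumption 2b, with the following properties.*

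- *$(F(x)-F^\star(x))^2\le\epsilon$ for every input of size at most $N/\lambda$.*
- *$(F(x)-F^\star(x))^2\ge c_\lambda\,\epsilon^{\omega_\kappa(\lambda)}/\log^2(1/\epsilon)$ for every input of size $N$ whose items, or off-diagonal entries, are all nonzero.*

*Here $c_\lambda>0$ depends only on $\lambda$.*

**When does sign symmetry hold?** The set experiments of [1] use standard Gaussian items. Assumption 2a holds for these data, so Theorem 1 applies to every RSetC. For unweighted graphs, such as $G(n,p)$, one can use Assumption 2b, which is enforced by giving each weight an independent random sign. Such classifiers still detect global structure. For instance, put Gaussian weights across a uniformly random cut, zero weights elsewhere, and let $b=0$. The score of a graph with $n$ vertices and $c$ components is then $2^{c-n}$.

**Can the hypotheses be dropped?** Theorem 1 fails without Assumption 2. If every item equals $1$, the RSetC with $a_i=1$ and $b=3d/2$ votes $-1$ up to size $d$ and $+1$ at size $2d$. It also fails with a single training size. An RSetC with sparse Gaussian weights can have score $2^{-n/d}$ on Gaussian sets of size $n$. This equals the constant score $1/2$ at size $d$ and differs from it by $1/4$ at size $2d$. Few sizes are needed, though: the proof uses at most $L^3$ of them, in arithmetic progression.

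## 3 From Votes to Analytic Functions

If a vote were a character $e^{\mathrm i\langle a,x\rangle}$, sign symmetry would turn its expectation into an average of products of cosines. We give these averages a name.

**Definition 3** (Elementary sequences). Let $w\in[-1,1]^r$, let $W\in[-1,1]^{r\times r}$ be symmetric, and let $\pi_1,\pi_2,\dots$ be independent and uniform in $[r]$. The sequence

$$t(n)=\mathbb E\prod_{i\le n}w(\pi_i)\prod_{i<j\le n}W(\pi_i,\pi_j),\qquad n\ge0,$$

is *elementary of order 2*. It is *elementary of order 1* if $W\equiv1$. A *mixture of order $\kappa$* is a finite real combination $\sum_\ell\beta_\ell t_\ell$ of elementary sequences of order $\kappa$ with $\sum_\ell|\beta_\ell|\le1$.

The obstacle is that $\operatorname{sgn}$ is not an absolutely convergent combination of characters. Indeed, uniformly close characteristic functions need not give close distribution functions (see [9]). The next result overcomes this at a cost that does not depend on the law of the weights.

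A *sign-exchangeable array of order $\kappa$* is a family of random vectors $Y_I\in\mathbb R^q$, indexed by the sets $I\subset\mathbb N$ with $|I|\le\kappa$. Its law must be invariant under finite permutations of $\mathbb N$, and under negating any one $Y_I$ with $I\ne\emptyset$. For $\Lambda$ as in Definition 2, put

$$s(n)=\mathbb E\,\Lambda\Big(\operatorname{sgn}\sum_{I\subseteq[n]}Y_I\Big),\tag{1}$$

with $\operatorname{sgn}$ applied to each coordinate. Under Assumptions 1 and 2, every vote statistic has this form. We let $-Y_\emptyset$ list the $q$ thresholds, and for a cell $I$ we let $Y_I$ list its contributions to the $q$ inner products. For graphs we set $Y_{\{i\}}=0$.

**Proposition 1** (Thresholds are mixtures). *There is an absolute constant $C_0\ge1$ with the following property. For every $s$ as in (1) and every $M\ge2$, there is a mixture $t$ of order $\kappa$ such that*

$$s(n)=(C_0M)^{9q}\,t(n)\qquad\text{for }0\le n\le M.$$

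Applied with $M=N$, this would lose a power of the input size. However, summing a sign-exchangeable array over blocks of indices gives another such array. We can therefore cut the input into about $\log^3(1/\epsilon)$ blocks and pay only for their number.

It remains to extrapolate mixtures. We do this through the entire function

$$Z_t(z)=\sum_{n\ge0}t(n)\frac{z^n}{n!}.$$

### 3.1 The exponent for set data

An elementary sequence of order 1 is $t(n)=y^n$ with $y\in[-1,1]$, so that $Z_t(z)=e^{yz}$. Every mixture of order 1 therefore satisfies

$$|Z_t(z)|\le e^{|\operatorname{Re}z|}.\tag{2}$$

For $z>0$, the quantity $e^{-z}Z_t(z)$ is the mean of $t$ at a Poisson size with mean $z$. By (2), it extends to a bounded function on the right half-plane. The exponent $\omega_1(\lambda)$ is the harmonic measure of the slit $(0,1]$ in that half-plane, seen from $\lambda$.

### 3.2 The exponent for graph data

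An elementary sequence of order 2 lists the clique densities of an arbitrary signed kernel, and has no product formula. Its generating function still obeys a universal bound.

**Proposition 2** (Clique densities at complex sizes). *Every mixture $t$ of order 2 satisfies*

$$|Z_t(z)|\le e^{\max(|\operatorname{Re}z|,\,|\operatorname{Im}z|)}\qquad\text{for all }z\in\mathbb C.$$

Hence $e^{-z}Z_t(z)$ is bounded on the sector $|\arg z|\le\pi/4$. Squaring maps this sector onto the half-plane, which is why $\lambda^2$ replaces $\lambda$. The two orders can now be treated together.

**Proposition 3** (Extrapolating mixtures). *Let $t$ be a mixture of order $\kappa$, let $M\in\mathbb N$, and let $\lambda,\epsilon,L$ be as in Theorem 1. If $|t(n)|\le\epsilon$ for $0\le n\le M/\lambda-1$, then*

$$|t(M)|\le6\sqrt M\,\epsilon^{\,\omega_\kappa(\lambda)-C_\lambda\sqrt{L/M}},\qquad C_\lambda=\frac{7}{\sqrt{1-\lambda^{-2}}}.$$

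## 4 Size Generalization without Sign Symmetry

The classifier with $a_i=1$ and $b=3d/2$ hides its threshold on small sets of ones. A single item of value $2d$ reveals it. This suggests shrinking an input by adding items together, and the idea works for every RSetC.

Given two RSetCs and a real $d\ge1$, let $D(d)$ be the supremum of $|F-F^\star|$ over all sets of size at most $d$, and put $\chi=1$. Given two RGraphCs, fix $\chi\ge2$ and take the supremum over all $\chi$-colorable graphs of size at most $d$. These are the graphs whose vertices split into $\chi$ classes with no nonzero entry inside a class.

**Theorem 3** (Worst-case size generalization). *There is an absolute constant $C$ such that, for any two RSetCs or any two RGraphCs, all $d\ge1$ and all $\lambda\ge2$,*

$$D(\lambda d)\le C\big(D(d)+e^{-d/\chi}\big)^{\lambda^{-C\chi}}.$$

The small inputs used in the proof arise from the large one by summing items or by merging vertices of one color. For sets, the example in Theorem 2 shows that no exponent above $\omega_1(\lambda)\le1/\lambda$ is possible. The best exponent for sets thus decays polynomially in $\lambda$, although we do not determine the degree.

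## 5 Conclusions

Linear votes with exchangeable weights cannot change their behavior abruptly with the input size. Under sign symmetry, we found the exact exponent with which agreement on small sets and graphs carries over to large ones. Our results concern population error against a target that is itself an RLC, and they do not address optimization. They suggest training on several sizes rather than one. Two questions remain open: the best exponent in Theorem 3, and whether that theorem holds for graphs of unbounded chromatic number.

## Appendix A. Proofs

### A.1 Three tools

The first lemma is a consequence of the integer weight bound [16]. The second is the polynomial argument of [14, 15]. The third is a case of the two-constants theorem [17].

**Lemma 1.** *Let $R,T\in\mathbb N$, $y_0\in\mathbb R$ and $y\in\mathbb R^R$. On the box $\{-T,\dots,T\}^R$, the function $m\mapsto\operatorname{sgn}(y_0+\langle m,y\rangle)$ equals a finite sum $\sum_\theta c_\theta e^{\mathrm i\langle m,\theta\rangle}$, with $\theta\in\mathbb R^R$ and $\sum_\theta|c_\theta|=O(R\log(2RT))$. The implied constant is absolute.*

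*Proof.* For each $m$ in the box, impose $p_0+\langle m,p\rangle\ge1$ if the sign is positive and $p_0+\langle m,p\rangle\le-1$ otherwise. This system is feasible: increase $y_0$ slightly and rescale. Its matrix has full column rank, so the feasible polyhedron has a vertex. Clearing the denominator in Cramer's rule gives an integer solution with entries at most $(R+1)!\,T^{R+1}$ in absolute value.

The integers $p_0+\langle m,p\rangle$ then lie in $[-Q,Q]$, where $Q=(R+2)!\,T^{R+2}$. View $\operatorname{sgn}$ on this interval as a function on $\mathbb Z/(2Q+1)\mathbb Z$. By summing geometric series, its $j$th Fourier coefficient is $O(1/(1+|j|))$ for $|j|\le Q$. The absolute values sum to $O(\log Q)=O(R\log(2RT))$. Substitute $p_0+\langle m,p\rangle$ into this expansion. ∎

**Lemma 2.** *Suppose that $\Gamma:\mathbb N^M\to\mathbb C$ depends only on which of its arguments are equal. Then, with $\pi$ uniform in $[r]^M$,*

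$$|\Gamma(1,2,\dots,M)|\le2\max_{1\le r\le16M^4}|\mathbb E\,\Gamma(\pi)|.$$

*Proof.* The level sets of $\pi$ form a given partition of $[M]$ with $p$ classes with probability $r^{-(M-p)}\prod_{j<p}(1-j/r)$. Hence $\mathbb E\,\Gamma(\pi)=P(1/r)$ for a polynomial $P$ of degree less than $M$, and $P(0)=\Gamma(1,\dots,M)$.

Let $r_0=4M^2$ and let $\|\cdot\|$ be the supremum norm on $[0,1/r_0]$. Markov's inequality gives $\|P'\|\le2M^2r_0\|P\|$. It applies to complex $P$ after rotating and taking real parts. Every point of the interval is within $r_0^{-2}$ of some $1/r$ with $r_0\le r\le r_0^2$. Therefore $\|P\|\le\max_{r\le r_0^2}|P(1/r)|+\|P\|/2$. ∎

**Lemma 3.** *Let $h$ be holomorphic on $\operatorname{Re}\zeta>0$, with $|h|\le1$ there and $|h|\le\delta$ on $(0,1]$, where $0<\delta\le1$. At all other points of the half-plane,*

$$|h(\zeta)|\le\delta^{\Omega(\zeta)},\qquad\Omega(\zeta)=\tfrac2\pi\operatorname{Re}\arcsin(1/\zeta).$$

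*Proof.* The map $\arcsin(1/\zeta)$ sends the slit half-plane into the strip $0<\operatorname{Re}<\pi/2$. So $\Omega$ is bounded and harmonic. Its boundary value is $1$ on $(0,1]$ and $0$ on the imaginary axis away from $0$. The subharmonic function $\log|h|-\Omega\log\delta$ is thus bounded above, and its upper limit is at most $0$ at each boundary point other than $0$ and $\infty$. Lindelöf's maximum principle shows that it is at most $0$. ∎

### A.2 Proof of Proposition 1

Fix $c\in\mathbb R^{M+1}$, and let $\|c\|_*$ be the supremum of $|\sum_{n=0}^Mc_nt(n)|$ over elementary sequences of order $\kappa$. We first show that

$$\Big|\sum_{n=0}^M c_ns(n)\Big|\le(C_1M)^{9q}\|c\|_*\tag{3}$$

for an absolute constant $C_1$.

Let $\xi_i,\xi_{ij}$ be independent uniform signs, independent of $Y$. For $\pi\in\mathbb N^M$, define

$$S_n^\pi=Y_\emptyset+\sum_{i\le n}\xi_iY_{\{\pi_i\}}+\sum_{\substack{i<j\le n\\ \pi_i\ne\pi_j}}\xi_{ij}Y_{\{\pi_i,\pi_j\}},\qquad \Gamma(\pi)=\sum_{n=0}^Mc_n\,\mathbb E\,\Lambda(\operatorname{sgn}S^\pi_n).$$

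The sum over pairs is omitted if $\kappa=1$. By exchangeability, $\Gamma$ depends only on which arguments are equal. By sign invariance, $\Gamma(1,\dots,M)=\sum_nc_ns(n)$.

Now let $\pi$ be uniform in $[r]^M$, with $r\le16M^4$, and condition on $Y$. Collecting terms gives

$$S_n^\pi=Y_\emptyset+\sum_{\emptyset\ne I\subseteq[r]}m^{(n)}_IY_I .$$

The integer vector $m^{(n)}$ has $R\le r^2$ coordinates, each at most $M^2$ in absolute value, and it is independent of $Y$.

Write $\Lambda$ as a multilinear polynomial. Its coefficients are at most $1$ in absolute value. Apply Lemma 1 with $T=M^2$ to each of the $q$ signs and multiply out. We obtain one expansion, valid for all $n\le M$:

$$\Lambda(\operatorname{sgn}S_n^\pi)=\sum_\theta\alpha_\theta\, e^{\mathrm i\langle m^{(n)},\theta\rangle},\qquad\sum_\theta|\alpha_\theta|\le\big(O(M^8\log M)\big)^q .$$

The frequencies and coefficients depend on $Y$, but not on $n$, $\pi$ or $\xi$. Averaging over the signs gives

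$$\mathbb E_{\pi,\xi}\,e^{\mathrm i\langle m^{(n)},\theta\rangle}=\mathbb E_\pi\prod_{i\le n}\cos\theta_{\{\pi_i\}}\prod_{\substack{i<j\le n\\ \pi_i\ne\pi_j}}\cos\theta_{\{\pi_i,\pi_j\}},$$

where the second product is absent if $\kappa=1$. This is an elementary sequence of order $\kappa$, with $W=1$ on the diagonal. Multiplying by $c_n$, summing over $n$, and then averaging over $Y$, we get $|\mathbb E\,\Gamma(\pi)|\le(O(M^9))^q\|c\|_*$. Lemma 2 yields (3).

Let $\mathcal K\subset\mathbb R^{M+1}$ consist of the vectors $(t(0),\dots,t(M))$ for mixtures $t$ of order $\kappa$. This set is convex and symmetric, and its support function is $\|\cdot\|_*$. By (3) and the separation theorem, $(s(0),\dots,s(M))\in(C_1M)^{9q}\,\overline{\mathcal K}$. The origin lies in the relative interior of $\mathcal K$, so $\overline{\mathcal K}\subseteq2\mathcal K$. The claim follows. ∎

### A.3 Proof of Proposition 2

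By the triangle inequality, we may assume that $t$ is elementary. Put $z_{+1}=z$ and $z_{-1}=\bar z$. Since $t$ is real,

$$|Z_t(z)|^2=\sum_{n\ge0}\frac1{n!}\sum_{j=0}^n\binom njz^j\bar z^{\,n-j}t(j)t(n-j)=\sum_{n\ge0}\frac1{n!}\,\mathbb E_\pi\Big[V_n\prod_{i\le n}w(\pi_i)\Big],$$

where

$$V_n=\sum_{\sigma\in\{-1,1\}^n}\ \prod_{i}z_{\sigma_i}\prod_{i<j:\ \sigma_i=\sigma_j}W_{ij},\qquad W_{ij}=W(\pi_i,\pi_j).$$

The second equality holds because the labels on the two sides of $\sigma$ are independent.

Regard the $W_{ij}$ as free variables in $[-1,1]$. The sum $V_n$ is affine in each of them, so $|V_n|$ is maximized at a point where every $W_{ij}=\pm1$. At such a point, let $H$ be the graph of pairs with $W_{ij}=-1$. An edge of $H$ contributes $-1$ if $\sigma_i=\sigma_j$ and $1$ otherwise, that is, it contributes $-\sigma_i\sigma_j$. The sum therefore factorizes:

$$V_n=(-1)^{|E(H)|}\prod_{i=1}^n\big(z+(-1)^{\deg_H(i)}\bar z\big).$$

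Each factor is $2\operatorname{Re}z$ or $2\mathrm i\operatorname{Im}z$. With $\mu=\max(|\operatorname{Re}z|,|\operatorname{Im}z|)$, we conclude that $|V_n|\le(2\mu)^n$ for all values of the $W_{ij}$. Hence $|Z_t(z)|^2\le e^{2\mu}$. ∎

### A.4 Proof of Proposition 3

Write $\omega=\omega_\kappa(\lambda)\le1/\lambda$ and $\eta=\sqrt{L/M}$. If $\eta\ge1/(3\lambda)$, the claimed exponent is negative, and the bound follows from $|t|\le1$. Assume that $\eta<1/(3\lambda)$, and set $K=M(1/\lambda-3\eta)>0$.

For each $\rho\in\mathbb C$ with $\rho^{2\kappa}=1$, define $h_\rho(z)=e^{-z}Z_t(\rho z)$. By (2) or Proposition 2,

$$|h_\rho(z)|\le1\qquad\text{for }|\arg z|\le\pi/(2\kappa).$$

For $0<y\le K$ we have $h_\rho(y)=\mathbb E[\rho^Xt(X)]$, where $X$ is Poisson with mean $y$. Let $n_0=M/\lambda-1$. Since $\eta M\ge1$, we have $n_0-y\ge2\eta M$. The Chernoff bound gives

$$\mathbb P(X>n_0)\le\exp\Big(-\frac{(n_0-y)^2}{2n_0}\Big)\le e^{-2\eta^2M}\le\epsilon .$$

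Thus $|h_\rho|\le2\epsilon$ on $(0,K]$. Lemma 3, applied to $\zeta\mapsto h_\rho(K\zeta^{1/\kappa})$, shows that inside the sector and off this segment,

$$|h_\rho(z)|\le2\,\epsilon^{\frac2\pi\operatorname{Re}\arcsin((K/z)^\kappa)}.\tag{4}$$

Every point on the circle of radius $M$ has the form $\rho z$, with $z=Me^{\mathrm i\vartheta}$ and $|\vartheta|\le\pi/(2\kappa)$. In this range $1-\cos\vartheta\ge\vartheta^2/4$, so

$$e^{-M}|Z_t(\rho z)|\le e^{-M\vartheta^2/4}\,|h_\rho(z)|.$$

If $|\vartheta|\ge2\eta$, the right side is at most $\epsilon$. If $|\vartheta|<2\eta$, then $|K/z-1/\lambda|\le5\eta$, and hence $|(K/z)^\kappa-\lambda^{-\kappa}|\le10\eta$. Both numbers lie in the disc of radius $1/\lambda$, on which $|\arcsin'|\le(1-\lambda^{-2})^{-1/2}$. By (4), the right side is then at most $2\epsilon^{\omega-C_\lambda\eta}$.

Cauchy's estimate and the inequality $M!\le e\sqrt M(M/e)^M$ now give

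$$|t(M)|\le\frac{M!}{M^M}\max_{|z|=M}|Z_t(z)|\le2e\sqrt M\,\epsilon^{\omega-C_\lambda\eta}.\qquad∎$$

### A.5 Proofs of Theorem 1 and Corollary 1

For $N<8$ the theorem is trivial once $C\ge2$, so let $N\ge8$. Write $s$ in the form (1), and set

$$B=\lceil N/L^3\rceil,\qquad M=\lceil N/B\rceil-1,\qquad B_0=N-BM\in\{1,\dots,B\}.$$

Since $B\le2\max(1,N/L^3)$, we have $\frac14\min(N,L^3)\le M\le L^3$. In particular, $M\ge2$.

Cut $\mathbb N$ into a block numbered $0$, of length $B_0$, followed by blocks $1,2,\dots$ of length $B$. For $J\subset\mathbb N$ with $|J|\le\kappa$, let $Y'_J$ be the sum of those $Y_I$ for which $J$ is exactly the set of positive-numbered blocks meeting $I$. Permuting the positive-numbered blocks amounts to permuting indices. Negating $Y'_J$ with $J\ne\emptyset$ amounts to negating finitely many $Y_I$ with $I\neq\emptyset$. So $Y'$ is sign-exchangeable of order $\kappa$, and its statistic is

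$$s'(n)=s(B_0+Bn).$$

We have $s'(M)=s(N)$. For $0\le n\le M/\lambda-1$ we have $1\le B_0+Bn\le N/\lambda$, and so $|s'(n)|\le\epsilon$. By Proposition 1, $s'=(C_0M)^{9q}t$ on $\{0,\dots,M\}$ for a mixture $t$. This mixture satisfies the hypothesis of Proposition 3, so

$$|s(N)|\le6\sqrt M\,(C_0M)^{9q}\,\epsilon^{\,\omega_\kappa(\lambda)-C_\lambda\sqrt{L/M}}.$$

Finally, use $M\le L^3$, $\sqrt{L/M}\le2\sqrt{L/N}+2/L$ and $\epsilon^{-1/L}=e$. Since $C_\lambda$ is bounded for $\lambda\ge2$, this proves the theorem.

For the corollary, apply the theorem to $\mathcal E/4$ with $q=4$, and note that $\epsilon^{-\sqrt{L/N}}\le e$. If $y$ is the true label, then $yF^\star\ge2\gamma$. By Chebyshev's inequality, $yF\ge\gamma$ except with probability at most $\mathcal E(N)/\gamma^2$. On inputs where $yF\ge\gamma$, Hoeffding's inequality bounds the error of the majority by $e^{-m\gamma^2/2}$. ∎

### A.6 Proof of Theorem 2

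*An extremal function.* Let $L=\log(1/\epsilon)$. On $\operatorname{Re}z>0$, define

$$\phi(z)=\sqrt\epsilon\,\cosh\Big(\frac L\pi\arccos\frac1z\Big).$$

The two boundary values of $\arccos(1/z)$ on $(0,1]$ are purely imaginary and opposite. Since $\cosh$ is even, $\phi$ is holomorphic on the whole half-plane, and $|\phi|\le\sqrt\epsilon$ on $(0,1]$. The real part of $\arccos(1/z)$ lies in $[0,\pi/2]$, so $|\phi|\le1$. For real $z>1$,

$$\phi(z)\ge\tfrac12\,\epsilon^{\frac1\pi\arcsin(1/z)}.$$

Put $\eta=1/L\le1/2$ and $\psi(z)=\phi(\eta+(1-\eta)z)/(z+2)^2$. At $z=\lambda^\kappa$, the argument of $\phi$ is at least $(1+\lambda^\kappa)/2>1$ and is within $O_\lambda(1/L)$ of $\lambda^\kappa$. Hence

$$|\psi|\le\sqrt\epsilon/4\ \text{ on }[0,1],\qquad\psi(\lambda^\kappa)\ge c'_\lambda\,\epsilon^{\omega_\kappa(\lambda)/2}\tag{5}$$

for some $c'_\lambda>0$.

The function $\psi$ is holomorphic near the closed half-plane $\operatorname{Re}z\ge-\eta$, and there $|\psi(z)|\le|z+2|^{-2}$. Apply Cauchy's formula along the line $\zeta=-\eta+\mathrm iy$, and write $1/(z-\zeta)=\int_0^\infty e^{-(z-\zeta)\tau}d\tau$. For $z\ge0$ this gives

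$$\psi(z)=\int_0^\infty e^{-z\tau}p(\tau)\,d\tau,\qquad p(\tau)=\frac1{2\pi}\int_{\mathbb R}\psi(\zeta)e^{\zeta\tau}\,dy.$$

The function $p$ is real, because $\psi(\bar z)=\overline{\psi(z)}$. Also $|p(\tau)|\le e^{-\eta\tau}$, so $\eta p$ has $L^1$ norm at most $1$.

*The classifiers.* Let $\nu(x)$ be the number of nonzero entries of $x$. Put $\nu_0=N/\lambda$ for sets and $\nu_0=N(N-1)/\lambda^2$ for graphs. Inputs of size at most $N/\lambda$ have $\nu\le\nu_0$. The inputs of size $N$ in the statement have $\nu=\lambda^\kappa\nu_0$.

Use the shared noise to draw $\tau\in(0,\infty]$. Choose $\ell\ge0$ so that a standard Gaussian lies in $[-\ell,\ell]$ with probability $e^{-\tau/\nu_0}$. Let $b=0$, and let each weight be

$$\operatorname{ReLU}(G-\ell)-\operatorname{ReLU}(-G-\ell),$$

where $G$ is its own Gaussian noise $u_i$ or $u_{ij}$. Given $\tau$, the inner product $\langle a,x\rangle$ is symmetric. Up to a null event, it vanishes exactly when the weights of all nonzero entries vanish. For $\nu\ge1$, the score is therefore $\mathbb E\,e^{-\tau\nu/\nu_0}$.

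For $F$, let $\tau$ have density $\eta\max(p,0)$ on $(0,\infty)$. For $F^\star$, use the density $\eta\max(-p,0)$. In both cases, put the remaining mass at $\infty$. Then

$$F(x)-F^\star(x)=\eta\,\psi\big(\nu(x)/\nu_0\big)$$

if $\nu(x)\ge1$, and both scores equal $1$ if $\nu(x)=0$. The two bounds follow from (5).

It remains to implement the map $u\mapsto\ell$. Approximate it in probability by nonnegative continuous piecewise linear functions with finitely many pieces. These are ReLU networks. The scores converge for each of the finitely many relevant values of $\nu$. Both bounds thus hold for a close enough approximation, after decreasing $c_\lambda$. ∎

### A.7 Proof of Theorem 3

We first prove a single step for sets.

**Lemma 4.** *There are absolute constants $C_2$ and $c\in(0,1)$ such that the following holds in every feature dimension. If two RSetCs satisfy $|F-F^\star|\le\epsilon$ on all sets of size at most $0.9N$, then $|F-F^\star|\le C_2(\epsilon+e^{-N})^c$ on all sets of size $N$.*

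*Proof.* Let $\delta=\epsilon+e^{-N}$. Since $|F-F^\star|\le2$, we may assume that $\delta$ is below a small absolute constant. Put

$$M=\lfloor\log(1/\delta)/100\rfloor\le N/100,\qquad B=\lfloor N/(2M)\rfloor,$$

so that $MB\ge0.49N$. Split a set $x$ of size $N$ into blocks $X_1,\dots,X_{2M}$ of $B$ items each, and a remainder. For $J\subseteq[M]$, form $x^J$ by replacing $X_{2p-1}$ and $X_{2p}$ with their itemwise sum, for each $p\in J$. If $|J|\ge M/4$, then $x^J$ has size at most $0.9N$. Define the polynomial

$$P_F(z)=\sum_{J\subseteq[M]}z^{|J|}(1-z)^{M-|J|}F(x^J).$$

Then $P_F(0)=F(x)$. By Hoeffding's inequality,

$$|P_F(z)-P_{F^\star}(z)|\le\epsilon+2e^{-M/8}\qquad\text{for }z\in[\tfrac12,1].\tag{6}$$

We claim that $|P_F(z)|=O(M^6)$ whenever $|z|\le1$. Let $A_1,A_2,\dots$ be blocks of $B$ weights, generated from the same shared noise and from fresh item noises. Let $y_0$ be the contribution of the remainder minus the threshold. Set $\iota_J(2p)=2p-1$ for $p\in J$, and $\iota_J(i)=i$ for all other $i$. For $\pi\in\mathbb N^{2M}$, define

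$$\Gamma(\pi)=\sum_Jz^{|J|}(1-z)^{M-|J|}\,\mathbb E\operatorname{sgn}\Big(y_0+\sum_{i=1}^{2M}\big\langle A_{\pi_{\iota_J(i)}},X_i\big\rangle\Big).$$

The blocks $A_l$ are exchangeable given $y_0$, so $\Gamma$ depends only on which arguments are equal. Moreover, $\Gamma(1,\dots,2M)=P_F(z)$.

Let $\pi$ be uniform in $[r]^{2M}$, and condition on $y_0$ and the $A_l$. The sign above is one fixed threshold function of the $2Mr$ indicators $\mathbf 1[\pi_{\iota_J(i)}=l]$. By Lemma 1, it is a combination of products $\prod_i\varphi_i(\pi_{\iota_J(i)})$ with $|\varphi_i|=1$. The coefficients do not depend on $J$ or $\pi$, and their absolute values sum to $O(Mr\log(4Mr))$. After averaging over $\pi$ and summing over $J$, each product contributes

$$\prod_{p=1}^M\Big(\mathbb E\varphi_{2p-1}\,\mathbb E\varphi_{2p}+z\big(\mathbb E[\varphi_{2p-1}\varphi_{2p}]-\mathbb E\varphi_{2p-1}\,\mathbb E\varphi_{2p}\big)\Big),$$

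where the means are over $[r]$. Let $\alpha=|\mathbb E\varphi_{2p-1}|$ and $\beta=|\mathbb E\varphi_{2p}|$. By Cauchy–Schwarz, the $p$th factor has modulus at most

$$\alpha\beta+\sqrt{(1-\alpha^2)(1-\beta^2)}\le1.$$

Hence $|\mathbb E\,\Gamma(\pi)|=O(Mr\log(4Mr))$, and Lemma 2 proves the claim. The same bound holds for $F^\star$.

The map $\zeta=3(1-z)/(1+z)$ sends the unit disc onto the right half-plane, $[\frac12,1)$ onto $(0,1]$, and $0$ to $3$. By (6) and Lemma 3,

$$|F(x)-F^\star(x)|\le O(M^6)\,\big(\epsilon+2e^{-M/8}\big)^{\omega_1(3)}.$$

Since $\epsilon+2e^{-M/8}=O(\delta^{1/800})$ and $M\le\log(1/\delta)$, the lemma follows. ∎

We now iterate. Let $\beta=1-1/(10\chi)$. We claim that, for real $n\ge1/\beta$,

$$D(n)\le C_2\big(D(\beta n)+e^{1-n/\chi}\big)^c.\tag{7}$$

Adding zero items or isolated vertices does not change a score, so it suffices to treat inputs of size $\lfloor n\rfloor$. For sets, (7) is then Lemma 4.

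For a graph, let $U$ be a largest color class, so that $|U|\ge\lfloor n\rfloor/\chi$. Let $V$ be the set of other vertices, and fix the entries inside $V$. View each $i\in U$ as the item $(x_{ij},x_{ji})_{j\in V}$. An RGraphC acts on these items as an RSetC. Its shared noise is $(u,(u_j)_{j\in V})$, and the terms inside $V$ are absorbed into its threshold. Every set of at most $0.9|U|$ items describes a $\chi$-colorable graph of size at most $\beta n$. Lemma 4 with $N=|U|$ gives (7).

Put $\Delta(n)=D(n)+e^{-n/\chi}$. By (7), $\Delta(n)\le C_3\,\Delta(\beta n)^c$ for an absolute constant $C_3\ge1$. Let $j=\lceil10\chi\log\lambda\rceil$, so that $\beta^{-j}\ge\lambda$. Then

$$D(\lambda d)\le\Delta(\beta^{-j}d)\le C_3^{1/(1-c)}\,\Delta(d)^{c^j}.$$

For $\lambda\ge2$ we have $c^j\ge\lambda^{-C\chi}$, with $C$ absolute. This proves the theorem when $\Delta(d)\le1$. Otherwise it follows from $D\le2$. ∎
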